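# Moment Thresholds for Regression Estimators of Shapley Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** KernelSHAP and LeverageSHAP are usually compared by mean squared error (MSE), but their non-asymptotic guarantees hold only in probability. We ask how many samples they need before the MSE on a bounded game is even polynomial in the number of features $d$. We determine this number within a factor of two for the regression estimators of Chen et al. (2025). With replacement, it is $\Theta(d\log d/\log\log d)$ for kernel weights and $\Theta(d)$ for leverage scores and modified $\ell_2$ weights. Without replacement, it is $\Theta(d\log d)$ for all three. Below the threshold the MSE is $d^{\Omega(d)}$ on *every* non-additive $\{0,1\}$-valued game, even at budgets where the error tends to zero in probability. We obtain corresponding thresholds for all higher moments. The main step shows that sampled designs are almost as ill-conditioned as any binary matrix can be, often enough to dominate the expectation.

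## 1 Introduction

Shapley values divide a model's prediction among its $d$ features. For a value function $v:2^{[d]}\to\mathbb R$, they are
$$\phi_j^*=\sum_{S\subseteq[d]\setminus\{j\}}\frac{|S|!\,(d-|S|-1)!}{d!}\big(v(S\cup\{j\})-v(S)\big).$$
The most popular way to avoid this exponential sum is to evaluate $v$ on $m$ random coalitions and solve a least squares problem.

Chen et al. [CSV+25] bound the error of a whole family of such estimators in probability. To compare their mean squared errors, they assume that the fourth moment of the error is comparable to the square of the second, and they remark that this may be hard to verify [CSV+25, Appendix D]. There is a more basic question: *how many samples are needed before these moments have a reasonable size at all?*

For a Gaussian design, about $q$ samples beyond the dimension make the $q$-th moment finite. For sampled coalitions, all moments are finite because there are finitely many designs. We show that they nevertheless remain superexponential long after the regression has a unique solution with high probability.

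### 1.1 Regression Estimators and Their Guarantees

**The Estimators.** Write $x(S)=\sum_{i\in S}x_i$ and $\alpha=(v([d])-v(\emptyset))/d$. Given $\lambda\in\mathbb R$, put
$$y(S)=v(S)-v(\emptyset)-\lambda|S|\quad(\emptyset\ne S\subsetneq[d]),\qquad y(\emptyset)=y([d])=0 .$$
The regression formulation of [CGKR88], in the form of [CSV+25, Theorem 2.1], says that $\phi^*=\alpha\mathbf 1+x^*$, where
$$x^*=\operatorname*{argmin}_{x\perp\mathbf 1}\ \sum_{h=1}^{d-1}\frac{d}{h(d-h)}\,\mathbb E_{|S|=h}\big(x(S)-y(S)\big)^2 .\tag{1.1}$$
The regression estimator is $\phi^{\rm R}_\lambda=\alpha\mathbf 1+\hat x$, where $\hat x$ is the minimum-norm minimizer of the importance-sampled version of (1.1). KernelSHAP [LL17] and LeverageSHAP [MuW25] take $\lambda=\alpha$ and differ in the sampling distribution.

**Known Guarantees.** Non-asymptotic bounds in probability appear in [MuW25, CSV+25]. They place no limit on the error when they fail. Covert and Lee [CL21] study the bias and variance of KernelSHAP empirically, and [MaW25] gives asymptotics for fixed $d$. Exact MSE formulas are available for estimators that do not invert the sampled design [CSV+25, LYL26], and [LLZT26] gives a first-order analysis of ridge-penalized regression. We know of no earlier work locating the budget at which the moments of the unmodified estimator become polynomial.

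**Ill-Conditioned Designs.** Expectation bounds for least squares usually modify the estimator on a bad event [CM17], or assume a small-ball condition that excludes discrete designs [Mou22]. Singular value bounds for discrete matrices [RV09] have an additive term that is only exponentially small. This does not control moments, because Alon and Vũ [AV97] constructed $n\times n$ binary matrices whose inverses have entries of size $n^{(1/2-o(1))n}$. Their construction does not settle our question either: a particular dense design has probability $e^{-\Theta(d^2)}$, far too small to affect a fixed moment.

### 1.2 Our Contribution

- **Moment Thresholds:** For every interpolating distribution of [CSV+25] and both sampling schemes, we locate the threshold for the $q$-th moment within a factor $q/(q-1)$. The lower bound holds for each bounded game that is not exponentially close to additive.
- **Ill-Conditioning Is Common Enough:** Among square designs, the noise is amplified by a factor $K$ with probability at least $d^{-o(d)}/K$, for $K$ up to the extremal size $d^{(1/2-o(1))d}$.
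- **Guarantees in Expectation:** Above the threshold, and under a mild additional budget condition, the unmodified estimator attains in MSE the rate previously known in probability. No fourth-moment assumption is needed. We also exhibit budgets at which that assumption fails by a factor $d^{\Omega(d)}$.

Section 2 states the results, and Appendix A proves them.

## 2 Moments of the Regression Estimators

### 2.1 Sampling Schemes

For $\tau\in[0,1]$, let
$$p_S=P_{|S|}\Big/\binom d{|S|},\qquad P_h\propto\big(h(d-h)\big)^{-\tau},\qquad \sum_{h=1}^{d-1}P_h=1,\qquad \eta=\max_h \frac1{P_h}.$$
The values $\tau=0,\frac12,1$ give leverage scores, modified $\ell_2$ weights and kernel weights. By [CSV+25, Appendix A.4], $\eta=\Theta(d)$ and $P_1=\Theta(d^{\tau-1})$ for $\tau<1$. For $\tau=1$, $\eta=\Theta(d\log d)$ and $P_1\sim1/(2\log d)$.

To each scheme we attach a number $\Lambda$. Roughly, $e^{-\Lambda}$ is the probability that the budget beyond $d$ samples is wasted.

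1. **With Replacement:** Draw $m$ independent coalitions from $p$. Set $\Lambda=(m-d)\log(1/P_1)$.
2. **Without Replacement:** As in [MuW25, CSV+25], include each $S$ independently with probability $\min\{1,c_0p_S\}$, where $c_0$ makes the expected number of coalitions equal to $m$. Set $\Lambda=m$.

Throughout, we fix $\tau$, a scheme, $\epsilon\in(0,1]$ and $\mu\in[0,\infty)$, and let $d\to\infty$ with
$$m\ge(1+\epsilon)d,\qquad \frac{\Lambda}{d\log d}\to\mu .\tag{2.1}$$
For kernel weights without replacement we also assume $\mu<2$. When $\mu>2$, that scheme includes every singleton with certainty, so nearly singular designs cannot occur.

Under these assumptions $m=O(d\log d)$, and the inclusion probabilities in the second scheme equal $mp_S$. In both schemes, a sampled coalition of size $h$ has regression weight
$$w_S=\frac{d}{mP_h\,h(d-h)}.$$

### 2.2 Tail and Moment Bounds

Write $\mathrm{err}=\|\phi^{\rm R}_\lambda-\phi^*\|$, and measure non-additivity by
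$$\Delta=\max_{S\neq\emptyset,\ i\notin S}\big|y(S\cup\{i\})-y(S)-y(\{i\})\big| .$$

**Theorem 2.1.** *The following hold uniformly over games with $|y|\le1$ and $\Delta\ge e^{-d}$.*

1. *There are constants $c,C>0$ with $\mathbb P[\mathrm{err}>d^C]\le e^{-cd/\log d}$. Always, $\mathrm{err}\le d^{(1/2+o(1))d}$.*
2. *For each fixed $\kappa\in(0,\frac12)$,*
$$d^{-(\mu+\kappa+o(1))d}\le\mathbb P\big[\mathrm{err}\ge d^{\kappa d}\big]\le d^{-(\mu-o(1))d}.$$
3. *For each fixed $q>1$,*
$$d^{\left(\frac{q-1}2-\mu-o(1)\right)d}\le\mathbb E[\mathrm{err}^q]\le d^{Cq}+d^{\left(\frac q2-\mu+o(1)\right)d}.$$

*The upper bounds do not require the condition on $\Delta$.*

With $\lambda=\alpha$, every non-additive $\{0,1\}$-valued game has $|y|\le1$ and $\Delta\ge1$. The lower bounds use only designs with a unique least squares solution, so they do not depend on how singular designs are handled.

The $q$-th moment is thus superexponential for $\mu<(q-1)/2$ and polynomial for $\mu>q/2$. Table 1 gives the case $q=2$.

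| Scheme | Distribution | MSE is $d^{\Omega(d)}$ below | MSE is $d^{O(1)}$ above |
|---|---|---|---|
| With replacement | Leverage scores | $\frac32d$ | $2d$ |
| With replacement | Modified $\ell_2$ | $2d$ | $3d$ |
| With replacement | Kernel weights | $\dfrac{d\log d}{2\log\log d}$ | $\dfrac{d\log d}{\log\log d}$ |
| Without replacement | Any $\tau$ | $\frac12d\log d$ | $d\log d$ |

**Table 1:** Budgets $m$ from Theorem 2.1. "Below" and "above" mean by any fixed factor, within the regime (2.1).

The accuracy bounds of [CSV+25] are governed by the quantity they call $\gamma(\boldsymbol P_{\boldsymbol U}\boldsymbol b_\lambda)$, which is
$$\gamma=\sum_{h=1}^{d-1}\frac{d}{P_h\,h(d-h)}\,\mathbb E_{|S|=h}\big(y(S)-x^*(S)\big)^2 .$$
Above the threshold it also governs the MSE.

**Theorem 2.2.** *There are constants $c,C,C_0>0$ such that, if $|y|\le1$ and $m\ge C_0\eta$, then for every $\delta>0$,*
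$$\mathbb P\big[\mathrm{err}^2>C\gamma/(\delta m)\big]\le\delta+e^{-cd}.$$
*If also $\mu>1$, then $\mathbb E[\mathrm{err}^2]\le C\gamma/m+e^{-cd/\log d}$.*

The first assertion is a standard application of the small-ball method [KM15]. The second depends on the tail estimates behind Theorem 2.1.

### 2.3 Consequences for Comparing Estimators

**Accuracy in probability and in mean square.** Let $v(S)$ indicate that $\{1,2,3\}\subseteq S$, and take $\lambda=\alpha$. Then $\mathbb E_{|S|=h}\,y(S)^2\le8h(d-h)/d^2$, so $\gamma\le8\eta$. Use leverage scores and $m=\frac14d\log d$.

- With replacement, $m=\max\{C_0,3\}\,d$ samples already give bounded MSE, so this budget is well past the threshold.
- Without replacement, $\mathrm{err}^2=O(1/\log d)$ with probability $0.99$, but the MSE is at least $d^{(1/4-o(1))d}$. Raising the budget to $1.01\,d\log d$ brings the MSE down to $O(1/\log d)$.

**Ratios of mean squared errors.** At $m=10d$ with replacement, kernel weights have an MSE at least $d^{(1/2-o(1))d}$ times that of leverage scores, on every game in Theorem 2.1. The ratio of their values of $\gamma$ is only $O(\log d)$ [CSV+25, Table 1].

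**The fourth-moment assumption.** For $1<\mu<\frac32$, the same games satisfy
$$\sqrt{\mathbb E[\mathrm{err}^4]}\big/\mathbb E[\mathrm{err}^2]\ge d^{\Omega(d)}.$$
So the assumption in [CSV+25, Theorem D.1] does not hold uniformly in $d$, even where the MSE is polynomial. This does not contradict that theorem for fixed $d$ and $m\to\infty$.

**Paired sampling.** Drawing $m/2$ complementary pairs with replacement is equivalent to $m/2$ unpaired draws for the game $\frac12(y(S)-y(S^c))$. Unless that game is nearly additive, pairing therefore doubles the thresholds for sampling with replacement.

## 3 Discussion

The moment threshold is set by how easily a scheme can waste samples. With replacement, a sample is wasted by repeating a singleton, which kernel weights do far more readily than leverage scores. With independent inclusions, the extra samples can simply fail to appear.

**Limitations.** The results are asymptotic in $d$ and concern exact arithmetic. The responsible events have probability $d^{-\Omega(d)}$, so simulations in high dimension will not see them. Below the threshold, an empirical average of squared errors describes typical runs and does not estimate the MSE. We do not cover library implementations with further heuristics.

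**Practical Prescription.** Adding all $d$ singletons to the design makes every moment polynomial. So does discarding singular values below a suitable $d^{-C}$, which by Lemma A.4 changes the output with probability at most $e^{-cd/\log d}$. Below the thresholds, no useful MSE guarantee is possible without some safeguard.

**Future Work.** We leave the window $(q-1)/2\le\mu\le q/2$ unresolved. We expect its lower end to be the truth. A proof appears to need superexponential anti-concentration for nonzero determinants, of the kind conjectured for random sign matrices in [Vu21].

## A Proofs of the Main Theoretical Results

### A.1 Notation

Logarithms are natural and $d$ is sufficiently large. Constants may depend on $\tau,\epsilon,\mu,q$ and may change between lines. Integer vectors form a *primitive system* if they are linearly independent modulo every prime.

We use Odlyzko's observation [Odl88]. If a random vector over a field has independent coordinates, each taking any given value with probability at most $\theta$, then it lies in a fixed subspace of codimension $s$ with probability at most $\theta^s$. Indeed, on that subspace some $s$ coordinates are determined by the others.

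**Imported Theorem A.1** ([Vaa79]). *Every hyperplane section through the center of an $n$-dimensional cube of side $a$ has volume at least $a^{n-1}$.*

**Proof Sketch:** Dense random coalitions produce minors of size about $d^{d/2}$. We want the full determinant to be small but nonzero. Coalitions of size two and three, which have inverse-polynomial probability, let us merge several binary columns into one column with large integer entries. The determinant is linear in that column, so counting lattice points gives the probability of each small value. The remaining samples are then wasted. For the upper bound, a large inverse yields a vector with many well-separated entries that is almost orthogonal to every sample, and this is unlikely.

### A.2 Random Integer Matrices with Large Inverses

Let $r=\lceil\log^3d\rceil$, $J=\lceil3\log_2d\rceil$ and $L=2^J$. Let $n\le d$ satisfy $n=(1-o(1))d$.

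**Lemma A.2.** *Let $M$ be an $n\times n$ matrix with independent entries, distributed as follows.*

- *In the first $n-r$ columns, each entry takes two consecutive values in $\{-1,0,1\}$, each with probability at least $1/3$.*
- *In the next $r-1$ columns, each entry is $U_1+U_2-U_3-U_4$, with the $U_i$ independent and uniform on $\{0,\dots,L-1\}$.*
- *In the last column the same holds with $L^2$ in place of $L$.*

*Put $H=\prod_{\nu=r}^{n-1}\sqrt{\nu/9}=d^{(1/2-o(1))d}$. Then for $1\le K\le H$,*
$$\mathbb P\big[\det M\ne0\text{ and }|(M^{-1})_{nn}|\ge K\big]\ge e^{-O(d)}/K .$$

*Proof.* Every nonzero integer that we factor below has size $d^{O(d)}$, and hence at most $d^2$ prime factors. A *truncated* column is a column with its last entry deleted.

**Step 1: the first $n-r$ columns are primitive.** We track the dangerous primes as in [NP20, NW22]. Let $A_\ell$ be the leading $\ell\times\ell$ block, for $\ell\le n-r$, and let $s=\lceil\log^2d\rceil$.

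Over any field, the corank of $A_{\ell+1}$ exceeds that of $A_\ell$ by at most one. An increase requires the top $\ell$ entries of the new column to lie in the column space of $A_\ell$. So the rational corank ever reaches $s$ with probability at most $d(2/3)^{s-1}$.

While the rational corank is below $s$, every prime modulo which $A_\ell$ has corank $s$ divides a nonzero minor determined by $A_\ell$. There are at most $d^2$ such primes. Thus, outside a further event of probability $d^3(2/3)^s$, the block $A_{n-r}$ has corank at most $s$ over $\mathbb Q$ and modulo every prime.

Reveal the remaining $r$ rows of these columns in two halves. Over a given field, each row raises a deficient rank with probability at least $1/3$. Hence either half restores full rank except with probability $e^{-cr}$. Use the first half for $\mathbb Q$. At most $d^2$ primes then remain deficient, and we use the second half for them. The total failure probability is $d^{-\omega(1)}$.

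**Step 2: they span a large volume.** We multiply successive distances, as in [TV06]. Let $z$ be the $\ell$-th truncated column, with mean $\bar z$. Suppose the earlier truncated columns are independent. Let $\Pi$ project onto their orthogonal complement, which has dimension $\nu=n-\ell\ge r$.

Expanding $Z=\|\Pi z\|^2$ around $\bar z$ gives
$$\mathbb EZ\ge\|\Pi\bar z\|^2+\tfrac29\nu,\qquad \operatorname{Var}Z\le2\|\Pi\bar z\|^2+2\nu\le9\,\mathbb EZ .$$
By Chebyshev's inequality, $Z\ge\nu/9$ with probability at least $1-162/\nu$. The product of these probabilities is $d^{-O(1)}$. Together with Step 1, this shows that with probability $d^{-O(1)}$ the first $n-r$ columns are primitive and their truncations span volume at least $H$.

**Step 3: the next $r-1$ columns.** Suppose that $\ell\le n-2$ columns are primitive and have independent truncations. Condition on $U_2,U_3,U_4$ in the next column $w$, so that $w$ is uniform in an integer box of side $L$.

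Call a prime $p$ *bad* if $w$ lies in the span of the earlier columns modulo $p$. That span has codimension at least two. So some $p\le L$ is bad with probability at most
$$\sum_{p\le L}(1/p+1/L)^2\le0.46 .$$

For $p>L$ we eliminate a variable, as in the Ekedahl–Poonen sieve [Poo03]. Choose a standard basis vector $e_a$ outside the rational span of the earlier columns. It falls into their span modulo at most $d^2$ primes, and each such $p>L$ is bad with probability at most $1/L$.

For the other primes, Cramer's rule gives a nonzero integer vector $z$, with entries of size $d^{O(d)}$, orthogonal to $e_a$ and to the earlier columns. Every bad prime divides $\langle z,w\rangle$. This integer does not depend on $w_a$ and vanishes with probability at most $1/L$. Reveal all entries of $w$ except $w_a$. If $\langle z,w\rangle\ne0$, at most $d^2$ candidate primes remain, and each is bad for at most one value of $w_a$. Altogether, primes above $L$ contribute at most $(1+2d^2)/L=o(1)$.

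A unit normal to the earlier truncated columns has a coordinate of size at least $n^{-1/2}$. So the truncation of $w$ is within distance $1$ of their span with probability $O(\sqrt n/L)=o(1)$. Therefore, with probability at least $1/2$, the new column preserves primitivity and does not decrease the truncated volume. All $r-1$ columns do so with probability at least $2^{-r}$.

**Step 4: the last column.** Condition on success so far. Write $\det M=\langle b,w\rangle$, where $w$ is the last column and $b$ is its vector of cofactors. By Steps 1–3 and Hadamard's inequality,
$$\gcd(b)=1,\qquad |b_n|\ge H,\qquad \|b\|\le n^{n/2}(2L)^r\le He^{O(d)} .$$

Fix an integer $1\le D\le H/K$. The hyperplane $\langle b,w\rangle=D$ contains an integer point, and hence a translate of the lattice generated by the first $n-1$ columns. Tile the hyperplane by fundamental parallelepipeds centered at the points of this translate. Each tile has volume $\|b\|$ and lies within sup-distance $nL$ of its center.

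The hyperplane also contains $Db/\|b\|^2$, which has norm at most one. Apply Theorem A.1 to the cube of side $L^2/4$ centered there. At least $(L^2/4)^{n-1}/\|b\|$ tiles meet this cube, and their centers have sup-norm at most $1+L^2/8+nL\le L^2/4$.

The difference of two uniform variables on $\{0,\dots,L^2-1\}$ takes each integer value in $[-L^2/2,L^2/2]$ with probability at least $1/(2L^2)$. Hence an entry of $w$ takes each integer value in $[-L^2/4,L^2/4]$ with probability at least $1/(8L^2)$. It follows that
$$\mathbb P[\det M=D]\ge\frac{(L^2/4)^{n-1}}{(8L^2)^n\|b\|}\ge\frac{e^{-O(d)}}H .$$
On this event $|(M^{-1})_{nn}|=|b_n|/D\ge K$. Summing over the at least $H/(2K)$ values of $D$ proves the lemma. ∎

### A.3 Lower Bounds in Theorem 2.1

**Two interchangeable coalitions.** Let $(S_0,i)$ attain $\Delta$.

- If $S_0\cup\{i\}\ne[d]$, put $T=S_0$ and $T'=S_0\cup\{i\}$. Choose $j_1\in T$ and $j_2\notin T'$.
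- Otherwise, put $T=\{i\}$ and $T'=S_0$. Take $j_1=i$ and any $j_2\ne i$.

Partition the features other than $j_1,j_2$ into three classes:

- $G=4J(r+1)$ *linked* features, none equal to $i$, chosen all inside $T$ or all outside $T$;
- a set $R$ of $\lceil d/\log\log d\rceil$ *pinned* features, containing $i$ in the first case;
- $n-r$ *ordinary* features, where $n=d-2-|R|-G+r$.

**Link coalitions.** Split the linked features into $r$ groups. The first $r-1$ groups have $J$ levels, and the last has $2J$. Level $l=0,1,\dots$ of a group consists of four features $f_l,f_l',g_l,g_l'$. The *links* are
$$\{f_l,g_l\},\qquad\{f_l,g_l'\},\qquad\{f_l',g_l\},\qquad\{g_l,g_l',f_{l+1}\},$$
with the last omitted at the top level. There are $G-r$ links in total. A vector $x$ has zero sum on every link of a group exactly when, for some scalar $\xi$,
$$x_{f_l}=x_{f'_l}=2^l\xi,\qquad x_{g_l}=x_{g'_l}=-2^l\xi\qquad\text{for all }l.\tag{A.1}$$
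In that case the entries of the group sum to zero.

**Core coalitions.** Generate $C_1,\dots,C_n$ independently as follows. For each, draw $t$ uniformly from $[\frac12,\frac12+\frac1{2G}]$. Independently include each ordinary or pinned feature with probability $t$, and each linked feature with probability $\frac12$. Never include $j_2$, and include $j_1$ in $C_n$ only.

Every coalition $S$ of size $1\le h\le d-1$ satisfies
$$p_S\ge\frac1{\eta\binom dh}=\frac{d+1}\eta\int_0^1t^h(1-t)^{d-h}\,dt\ge\frac{d+1}{72\,\eta G}\ \mathbb P[C_k=S].\tag{A.2}$$
In the last step, restricting $t$ costs a factor $1/(2G)$. Making the linked features fair costs at most $(1-1/G)^G\ge1/4$, and prescribing $j_1,j_2$ costs at most $1/9$. The prefactor in (A.2) is $\Omega(\log^{-5}d)$.

**The linear system.** Consider vectors $x\perp\mathbf 1$ that vanish on $R$ and have zero sum on all links and on $C_n$. They are parametrized by $\xi\in\mathbb R^n$, which lists the ordinary coordinates followed by the $r$ scalars in (A.1). The condition on $C_n$ determines $x_{j_1}$, and $x\perp\mathbf 1$ determines $x_{j_2}$. Define $M$ by
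$$(M\xi)_k=x(C_k)\quad(k<n),\qquad (M\xi)_n=-x(T).$$

For an ordinary feature $a$, we have $M_{ka}=1\{a\in C_k\}$, with $1\{a\in T\}$ subtracted when $k=n$. The linked features of $T$ contribute zero. Each group entry is therefore a signed sum of four uniform binary expansions. Conditionally on the values of $t$, the matrix $M$ satisfies the hypotheses of Lemma A.2.

Take $K=2e^dd^{\kappa d}$, which is at most $H$, and suppose that the event in Lemma A.2 holds. In particular, all core coalitions are nonempty. Consider the design consisting of the cores, the links, the singletons of $R$, and $T$. Its $d-1$ equations, together with $x\perp\mathbf 1$, form a nonsingular square system. Hence $\hat x$ interpolates $y$, whatever the weights and multiplicities.

Now replace $T$ by $T'$. This is equivalent to changing the prescribed value of $x(T)$ by $\pm\Delta$. In the first case the reason is that $x(T')=x(T)+x_i$ and $i$ is pinned. In the second case it is that $x(T')=-x(T)$.

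The two interpolants therefore differ by the vector with parameter $\pm\Delta M^{-1}e_n$, whose norm is at least $\Delta K\ge2d^{\kappa d}$. So at least one of the two designs has $\mathrm{err}\ge d^{\kappa d}$.

**With replacement.** Let $m\ge d-1$, and assign fixed positions in the sample to each kind of coalition.

- By (A.2) and Lemma A.2, the cores succeed with probability at least $e^{-O(d\log\log d)}/K$.
- Each link has probability at least $d^{-5}$, and there are $O(\log^4d)$ links.
- Whichever of $T,T'$ is required has probability at least $2^{-d}/\eta$.
- The other $m'=m-d+1+|R|$ draws are singletons of $R$, and cover $R$, with probability at least $e^{-|R|}(P_1|R|/d)^{m'}$.

We have $\log(d/|R|)=o(\log(1/P_1))$ and $|R|\log(1/P_1)=o(d\log d)$. Multiplying the four bounds gives
$$\mathbb P[\mathrm{err}\ge d^{\kappa d}]\ge d^{-(\kappa+o(1))d}\,P_1^{(1+o(1))(m-d)},\tag{A.3}$$
which is the lower bound in part 2.

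**Without replacement.** Let $\mathcal F$ be the family of designs of $d-1$ distinct coalitions constructed above. Each has at most $(d-1)!$ orderings. The calculation for $d-1$ draws thus gives
$$\sum_{\mathcal D\in\mathcal F}\prod_{S\in\mathcal D}p_S\ge\frac{d^{-(\kappa+o(1))d}}{(d-1)!}.$$
The sampled design equals $\mathcal D$ with probability at least $m^{d-1}\prod_{S\in\mathcal D}p_S\prod_{S}(1-mp_S)$, where the last product runs over all proper nonempty coalitions.

For the $2d$ coalitions of size $1$ or $d-1$, the number $mp_S$ is bounded away from one. This is where $\mu<2$ is used when $\tau=1$. For all other coalitions, $mp_S=o(1)$. So the last product is at least $e^{-(1+o(1))m-O(d)}$. Since $m^{d-1}\ge(d-1)!$, the lower bound in part 2 follows.

In both schemes, $\mathbb E[\mathrm{err}^q]\ge d^{(q\kappa-\kappa-\mu-o(1))d}$. Letting $\kappa\uparrow\frac12$ gives the lower bound in part 3. ∎

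### A.4 Upper Bounds in Theorem 2.1

Say that $S$ *splits* $W$ if $\emptyset\ne S\cap W\ne W$. For $S\sim p$ and $|W|=k$, define
$$\psi(k)=1-\frac k{k+2}\,\mathbb P[S\text{ splits }W],\qquad k_0=\Big\lfloor\frac d{2\log^3d}\Big\rfloor .$$

**Lemma A.3** (Anti-concentration). *If $k$ of the vectors $z_1,\dots,z_d$ are pairwise more than $2\theta$ apart, then*
$$\mathbb P\Big[\Big\|\sum_{i\in S}z_i\Big\|\le\theta\Big]\le\psi(k).$$
*Moreover, $\psi(2)\le1-c/\log d$ and $\psi(k_0)\le P_1^{1-o(1)}$.*

*Proof.* Let $W$ index the separated vectors. Condition on $S\setminus W$ and on $|S\cap W|=u\in[1,k-1]$. Reveal all but one randomly chosen element of $S\cap W$. The last element is uniform among $k-u+1$ choices, and at most one of them gives a sum of norm at most $\theta$. The same argument for $W\setminus S$ gives $u+1$ choices. One of these counts is at least $(k+2)/2$, which proves the first claim.

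A pair is split with probability $\sum_hP_h\frac{2h(d-h)}{d(d-1)}\ge\frac{d+1}{3\eta}$. This gives the bound on $\psi(2)$.

By symmetry under complements,
$$\psi(k_0)\le\frac2{k_0}+2\sum_hP_he^{-k_0h/d}.$$
For $\tau<1$, the inequality $P_h\le P_1$ bounds this by $O(P_1\log^3d)$. For $\tau=1$, we have $P_h\le2P_1/h$ when $h\le d/2$, and the bound is $O(P_1\log\log d)$. Both are $P_1^{1-o(1)}$. ∎

Let $X$ be the binary incidence matrix of the sample, and let $N$ be its number of rows.

**Lemma A.4** (Typical designs). *With probability at least $1-e^{-cd/\log d}$, every $x\perp\mathbf 1$ satisfies $\|Xx\|\ge d^{-C}\|x\|$.*

*Proof.* First consider independent draws. Put $\theta=d^{-a}$, with the constant $a>3$ chosen so that $(a+3)/(a-3)\le1+\epsilon/4$. Fix a subspace $E\subseteq\mathbf 1^\perp$. For at most $2d$ draws, let $z_t$ be the projection of the $t$-th incidence vector onto $E$. On $E$, set
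$$A_t=\theta I+\sum_{s\le t}z_sz_s^{\mathsf T}.$$

Suppose $A_{t-1}$ has at least $u\ge1$ eigenvalues at most $2\theta$, and let $\Pi$ project onto the corresponding eigenspace. Choose a maximal subset of the vectors $\Pi e_i$ that are pairwise more than $2/d$ apart. Replacing each column of $\Pi$ by a nearby representative changes $\Pi$ by at most $2/\sqrt d<1$ in norm. So there are at least $u$ representatives. There are also at least two, because a matrix with equal columns vanishes on $\mathbf 1^\perp$.

By Lemma A.3, with conditional probability at least $1-\psi(\max\{u,2\})$ we have $\|\Pi z_t\|>1/d$. In that case
$$\det A_t/\det A_{t-1}=1+z_t^{\mathsf T}A_{t-1}^{-1}z_t\ge d^{a-3}.$$
The determinant grows by at most $d^{(a+3)\dim E}$ in total. Such steps therefore occur at most $(1+\epsilon/4)\dim E$ times.

Apply this to the first $\lfloor(1+\epsilon/2)d\rfloor$ draws, with $E=\mathbf 1^\perp$ and $u=k_0$. Since $\psi(k_0)=o(1)$, a Chernoff bound shows that, with probability $1-e^{-cd}$, their Gram matrix has fewer than $k_0$ eigenvalues at most $\theta$. Let $F$ be the span of the corresponding eigenvectors.

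Apply the argument again to the next $\lfloor\epsilon d/2\rfloor$ draws, with $E=F$ and $u=1$. Since $k_0=o(d/\log d)$, their Gram matrix exceeds $\theta I$ on $F$ with probability $1-e^{-cd/\log d}$.

Write a unit vector in $\mathbf 1^\perp$ as $x=x_1+x_2$, with $x_1\perp F$ and $x_2\in F$. The two batches give
$$\|Xx\|\ge\max\big\{\sqrt\theta\,\|x_1\|,\ \sqrt\theta\,\|x_2\|-d\|x_1\|\big\}\ge\theta/(4d).$$

For sampling without replacement, note that $1-e^{-mp_S}\le mp_S$. The design can thus be coupled to contain all distinct values among a Poisson$(m)$ number of independent draws. There are at least $(1+\epsilon/2)d$ such draws with probability $1-e^{-cd}$. Apply the result with $\epsilon/2$. Removing repetitions costs at most a factor $\sqrt{2d}$. ∎

Append the row $\mathbf 1^{\mathsf T}$ to $X$ to obtain $X'$. Among the square submatrices of $X'$ of order $\operatorname{rank}X'$, choose $B$ with largest absolute determinant. Let $K_*$ be the largest absolute entry of $B^{-1}$. Since $B$ is a nonsingular binary matrix, Hadamard's inequality gives $K_*\le d^{d/2}$.

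**Lemma A.5** (Extreme designs). *If $|y|\le1$, then $\mathrm{err}\le d^{3/2}\sqrt N K_*+\sqrt{2d}$. Moreover,*
$$\mathbb P\big[K_*>e^{d/\log^2d}\big]\le d^{-(\mu-o(1))d}.$$

*Proof.* The weights $w_S$ differ by a factor at most $d$, so $\|X\hat x\|\le\sqrt{dN}$. Solving the subsystem $B$ gives a vector $\tilde x$ with $X'\tilde x=X'\hat x$ and $\|\tilde x\|\le dK_*\|X\hat x\|$. This vector is also a minimizer, so $\|\hat x\|\le\|\tilde x\|$. The quadratic part of (1.1) equals $\|x\|^2$, which gives $\|x^*\|^2\le\sum_h\frac d{h(d-h)}\le2d$. The first claim follows.

Let $a$ be a column of $B^{-1}$ containing an entry of size $K_*$, extended by zeros to $\mathbb R^d$. By Cramer's rule and the maximality of $|\det B|$,
$$|a(S)|\le1\quad\text{for every sampled }S.\tag{A.4}$$

Among the entries of this column, take a maximal set of values $\beta_1,\dots,\beta_k$ that are pairwise more than $2$ apart. Assign each coordinate to a value within distance $2$, and add together the columns of $B$ assigned to the same value. The resulting integer matrix $\tilde B$ has rank $k$ and row sums at most $d$, and $\|\tilde B\beta\|_\infty\le1+2d$. Cramer's rule on $k$ independent rows gives
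$$K_*\le kd^{k-1}(1+2d)+2\le d^{k+2}.$$
Hence $K_*>e^{d/\log^2d}$ forces $k\ge k_0$. By Lemma A.3, the coalitions with $|a(S)|\le1$ then have total $p$-mass at most $\psi(k_0)$.

The vector $a$ is determined by at most $d$ sampled rows and one of at most $d\,2^{d+1}$ further choices. These specify the columns of $B$, the column of $B^{-1}$, and whether $B$ uses the appended row. We take a union bound over all of these and use (A.4).

With replacement, the probability is at most
$$d\,2^{d+1}\sum_{j\le d}\binom mj\,\psi(k_0)^{m-d}.$$
Without replacement, the chosen rows must be present and every coalition with $|a(S)|>1$ must be absent. The probability is at most
$$d\,2^{d+1}\sum_{j\le d}\frac{m^j}{j!}\,e^{-m(1-\psi(k_0))}.$$
Both $\sum_{j\le d}\binom mj$ and $\sum_{j\le d}m^j/j!$ are at most $(em/d)^d=e^{O(d\log\log d)}$. By Lemma A.3, the last factor is at most $e^{-(1-o(1))\Lambda}$ in either case. ∎

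*Proof of the upper bounds in Theorem 2.1.* Always $N\le2^d$, and a Chernoff bound gives $\mathbb P[N>d^2]\le e^{-d^2}$. Lemma A.4 and the inequality $\|X\hat x\|\le\sqrt{dN}$ give the first claim of part 1. Lemma A.5 gives the second claim and the upper bound in part 2.

If $K_*\le e^{d/\log^2d}$ and $N\le d^2$, then $\mathrm{err}\le d^3e^{d/\log^2d}$. Otherwise we use the deterministic bound in part 1. This gives
$$\mathbb E\big[\mathrm{err}^q\,1\{\mathrm{err}>d^C\}\big]\le e^{-cd/\log d}+d^{(q/2-\mu+o(1))d}.\tag{A.5}$$
The upper bound in part 3 follows after increasing $C$. ∎

### A.5 Proof of Theorem 2.2

Let $z_S$ be the projection of the incidence vector of $S$ onto $\mathbf 1^\perp$. The normal equations read $A(\hat x-x^*)=g$, where
$$A=\sum_{S\text{ sampled}}w_Sz_Sz_S^{\mathsf T},\qquad g=\sum_{S\text{ sampled}}w_S\big(y(S)-x^*(S)\big)z_S .$$
Optimality in (1.1) gives $\mathbb Eg=0$. Since $\|z_S\|^2=h(d-h)/d$ for $|S|=h$, independence gives $\mathbb E\|g\|^2\le\gamma/m$ in both schemes, as in [CSV+25].

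Consider the sizes $h\in[d/4,3d/4]$. They have total probability at least $cd/\eta$ and weights $w_S\ge c\eta/(md)$. For a unit vector $x\perp\mathbf 1$ and a uniform coalition of such a size,
$$\mathbb E\,x(S)^2\ge\tfrac3{16},\qquad \mathbb E\,x(S)^4\le4 .$$
The second bound holds because sampling coordinates with replacement can only increase the expectation of a convex function of their sum [Hoe63, Theorem 4]. By the Paley–Zygmund inequality, $|x(S)|\ge1/4$ with probability bounded below.

The sets $\{S:|x(S)|\ge1/4\}$ form a class of VC dimension $O(d)$. When $m\ge C_0\eta$, Chernoff's bound and the Vapnik–Chervonenkis inequality show that, with probability $1-e^{-cd}$, every unit $x\perp\mathbf 1$ has $|x(S)|\ge1/4$ on at least $cmd/\eta$ draws of these sizes. Without replacement, use the Poisson coupling from Lemma A.4. Draws of these sizes are distinct except with probability $e^{-cd}$.

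Thus $A\succeq cI$ on $\mathbf 1^\perp$ with probability $1-e^{-cd}$, and then $\mathrm{err}\le C\|g\|$. Markov's inequality gives the first assertion.

On the complementary event, errors at most $d^C$ contribute at most $d^{2C}e^{-cd}$ to the MSE. When $\mu>1$, larger errors contribute at most $e^{-cd/\log d}$, by (A.5) with $q=2$. This proves the second assertion. ∎
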